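# Contraction Implies Accuracy for Coordinate Ascent Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate ascent variational inference is known to contract when its fixed point satisfies a transportation-information inequality and an associated rate matrix $R$ has spectral radius $\rho<1$. We show that the same hypotheses make the fixed point close to the target. Neither log-concavity nor any functional inequality for the target or its conditionals is needed. For scalar blocks, the normalised Fisher information of the target relative to the fixed point is at most $\operatorname{tr}(R^2)/(1-\rho)$, and the Kullback–Leibler error is at most $\operatorname{tr}(R^2)\big(\tfrac12\log\frac1{1-\rho}+O(1)\big)$. The importance weights have moments of every order below $1/\rho$. The first bound, the leading term of the second, and the threshold $1/\rho$ are optimal. When the fixed point satisfies a Stein kernel bound, we find the exact worst-case Kullback–Leibler constant for every $\rho$. We also bound the error of every marginal, with rates that are of second order in $R$ for pairwise models. The proofs rest on an integration by parts inequality that we show to be equivalent to the transportation-information inequality.

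## 1 Introduction

Mean-field variational inference replaces a distribution $\pi\propto e^{-f}$ on $M$ blocks of variables by a product $\mu_\star=\mu_\star^1\otimes\dots\otimes\mu_\star^M$ chosen to minimise $\mathrm{KL}(\cdot\|\pi)$. The standard algorithm, coordinate ascent variational inference (CAVI), iterates the maps
$$\mu^i_\star[\mu^{-i}](x_i)\propto\exp\big(-\mathbb E_{\mu^{-i}}f(x_i,X_{-i})\big),\qquad i=1,\dots,M.$$
Its output has two errors: the distance from the iterates to $\mu_\star$, and the distance from $\mu_\star$ to $\pi$.

Caprio, Corenflos and Power (2026) control the first error while asking for curvature only at the fixed point. Suppose that $\mu_\star^i$ satisfies a transportation-information inequality with constant $\lambda_i$, and that $\|\nabla_i\nabla_jf\|\le L_{ij}$ for $i\ne j$. They prove that sequential, parallel and random-scan CAVI converge exponentially if the matrix $R_{ij}=L_{ij}/\lambda_i$ has spectral radius $\rho<1$.

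We ask whether these hypotheses also control the second error. For Gaussian targets, speed and accuracy are linked by the accuracy-convergence duality of Goplerud et al. (2025). Caprio et al. (2026, Remark 6) extend this link through an inequality of Lacker, Mukherjee and Yeung (2024). That inequality requires $\pi$ to be strongly log-concave, which their convergence theory does not. Under their hypotheses, the conditionals of $\pi$ can have arbitrarily distant modes.

**Contributions.** We answer the question affirmatively. For blocks of dimension $d$, put
$$T=d\operatorname{tr}(R^2),\qquad \Phi(r)=\int_0^1\frac{s\,ds}{2(1-rs)}=\frac{-r-\log(1-r)}{2r^2}.$$
Thus $\Phi(0)=1/4$, and $\Phi(r)\sim\frac12\log\frac1{1-r}$ as $r\uparrow1$. With $\mathcal I_\lambda$ the Fisher information normalised by the $\lambda_i$, we prove
$$\mathcal I_\lambda(\pi\|\mu_\star)\le\frac{T}{1-\rho},\qquad \mathrm{KL}(\mu_\star\|\pi)\le T\big(\Phi(\rho)+15\sqrt d\big).$$
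Interactions of any order are allowed, and no bound on the diagonal of the Hessian is used. For every $\rho$, neither $1/(1-\rho)$ nor $\Phi(\rho)$ can be beaten. The term $15\sqrt d$ disappears for scalar blocks whose fixed-point marginals satisfy a Stein kernel bound, for instance strongly log-concave ones.

We also show that $d\pi/d\mu_\star\in L^\alpha(\mu_\star)$ for all $\alpha<1/\rho$, and we bound the error of each marginal through the resolvent $(I_M-R)^{-1}$. For pairwise models, the resulting bound on a typical $k$-block marginal is optimal up to a constant depending on $\rho$, for every $R$ and every $k$.

**Related works and comparisons.** For a $\kappa$-strongly log-concave target with scalar blocks, Lacker, Mukherjee and Yeung (2024) prove
$$\mathrm{KL}(\mu_\star\|\pi)\le\kappa^{-2}\sum_{i<j}\mathbb E_{\mu_\star}|\partial_{ij}f|^2.$$
They note that the proof extends to targets with a logarithmic Sobolev inequality, given a Poincaré inequality for $\mu_\star$. Their result does not need $\rho<1$, and ours needs no inequality for $\pi$, so neither contains the other. In Section 3 we give a model covered by both, where their factor $(1-\rho)^{-2}$ becomes logarithmic. Bounds without convexity, mainly for bounded spins, are available in terms of gradient complexity or norms of the interaction matrix (Chatterjee and Dembo, 2016; Jain et al., 2018; Eldan, 2020). These hold at all temperatures, but they do not compare the marginals of $\pi$ with those of a given fixed point.

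The closest work on marginals is Lacker (2022). For exchangeable pairwise models he obtains the sharp rate $k^2/M^2$ in Fisher information, from a transport inequality for the limiting law. We use his hierarchy in Section 2.3 and close it for an arbitrary interaction matrix. Further exchangeable results are due to Ren and Wang (2024) and Zhang (2026). For non-exchangeable diffusions, Lacker, Yeung and Zhou (2024) obtain entropy bounds of the shape of (12) below, with an additional factor $1+k\max_{ij}R_{ij}$; see Grass (2026) for Fisher information. Arnese and Lacker (2026) treat typical marginals of general measures, with sharp rates under strong log-concavity and an upper bound on the diagonal of the Hessian.

Our proofs decompose a measure by conditioning on a noisy observation, an idea we take from Eldan (2020) and El Alaoui and Montanari (2022). Here the cost of the observation is measured in Fisher information. We also use duplicated variables, as in Ginibre (1970), and Herbst's method of integrating along exponential tilts.

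**Outline.** Section 2.1 proves two inequalities, for one block and for two. Section 2.2 derives the global bounds, Section 2.3 treats marginals, and Section 2.4 discusses the assumptions and sharpness. Section 3 contains two applications.

## 2 Accuracy of the fixed point

Let $M\ge2$, and let $\pi\propto e^{-f}$ on $(\mathbb R^d)^M$, where
$$f(x)=\sum_iV_i(x_i)+U(x),$$
each $V_i:\mathbb R^d\to(-\infty,\infty]$ is Borel, and $U\in C^2$. We call $f$ *pairwise* if $U$ is a sum of functions of two blocks. For $S\subseteq\{1,\dots,M\}$, we write $\pi^S$ and $\mu_\star^S$ for the marginals on $S$.

**Preliminaries.** Let $\mu$ be an absolutely continuous probability measure with a finite first moment. For a probability measure $\nu=\psi\mu$ with $\sqrt\psi$ locally Lipschitz, set
$$\mathcal I(\nu\|\mu)=4\int|\nabla\sqrt\psi|^2d\mu=\int|\nabla\log\psi|^2d\nu .$$

**Definition** (Transportation-information inequality). The measure $\mu$ satisfies $\mathrm{TI}(\lambda)$ if $\lambda^2\,\mathbb W_1^2(\nu,\mu)\le\mathcal I(\nu\|\mu)$ for all such $\nu$.

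This is the case $p=1$ of the inequalities used by Caprio et al. (2026), and it is the weakest of them. Call $u:\mathbb R^d\to\mathbb R^m$ *centred* if $\int u\,d\mu=0$. For centred Lipschitz $u$, coupling $\nu$ and $\mu$ gives
$$\Big|\int u\,d\nu\Big|\le\operatorname{Lip}(u)\,\mathbb W_1(\nu,\mu)\le\lambda^{-1}\operatorname{Lip}(u)\,\mathcal I(\nu\|\mu)^{1/2}.\tag{1}$$

We make three assumptions throughout.

- **(A1)** $\|\nabla_i\nabla_jU\|_{\rm op}\le L_{ij}$ for $i\ne j$, where $L$ is symmetric and $L_{ii}=0$.
- **(A2)** $\mu_\star$ is a fixed point of CAVI, and each $\mu^i_\star$ satisfies $\mathrm{TI}(\lambda_i)$ with $\lambda_i>0$.
- **(A3)** The matrix $R_{ij}=L_{ij}/\lambda_i$ has spectral radius $\rho<1$.

These are the conditions for global convergence in Caprio et al. (2026, Theorems 3–5 and Lemma 7). By moving single-block terms into the $V_i$, we may assume that $U$ vanishes when at most one block is non-zero. Then $|\nabla_iU(x)|\le\sum_jL_{ij}|x_j|$, so the CAVI maps are well defined on measures with finite first moments. We write
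$$G=(I_M-R)^{-1},\qquad\delta_i=(R^2)_{ii},\qquad T=d\sum_i\delta_i,$$
$$\mathcal I_\lambda(\pi^S\|\mu_\star^S)=\sum_{i\in S}\frac1{\lambda_i}\int\Big|\nabla_i\log\frac{d\pi^S}{d\mu_\star^S}\Big|^2d\pi^S .$$

The substitution $x_i\mapsto\sqrt{\lambda_i}\,x_i$ turns every $\lambda_i$ into $1$, and $R$ into the similar matrix $(L_{ij}/\sqrt{\lambda_i\lambda_j})$. It preserves $\rho$, $\delta_i$, $G_{ii}$, $\mathcal I_\lambda$ and relative entropies. **In all proofs of this section we therefore take $\lambda_i=1$**, so that $R=L$ is symmetric with operator norm $\rho$.

For scalar blocks we sometimes use a stronger condition.

**Definition** (Stein kernel bound). A measure $\mu$ on $\mathbb R$ with density $p$ and mean $m$ satisfies $\mathrm S(\lambda)$ if
$$H(x):=\int_x^\infty(y-m)\,p(y)\,dy\le p(x)/\lambda\quad\text{for a.e. }x.$$

For independent $X,X'\sim\mu$, we have
$$H(x)=\operatorname{Cov}(X,\mathbf 1_{X>x})=\tfrac12\mathbb E\big[|X-X'|\,\mathbf 1\{x\text{ lies between }X\text{ and }X'\}\big].\tag{2}$$
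Hence $|\operatorname{Cov}_\mu(u,\psi)|\le\int|\psi'|H\,dx$ for bounded 1-Lipschitz $u$. By Cauchy–Schwarz, $\mathrm S(\lambda)$ therefore implies $\mathrm{TI}(\lambda)$ (see Djellout and Wu, 2011). If $p=e^{-Q}$ with $Q$ finite and $\lambda$-strongly convex, then $\mathrm S(\lambda)$ holds. Indeed, $Q'(x)-\lambda x$ is non-decreasing, so $\lambda H(x)\le\operatorname{Cov}(Q'(X),\mathbf 1_{X>x})=p(x)$.

### 2.1 Inequalities for one and two blocks

If $\mu$ is standard Gaussian and $\nu=e^v\mu$, then integration by parts gives
$$\mathbb E_\nu\langle F(X),X\rangle=\mathbb E_\nu[\langle F,\nabla v\rangle+\operatorname{div}F].$$
The inequality that follows from this identity holds, with the same constants, for every measure satisfying $\mathrm{TI}(1)$.

**Lemma 1.** *Let $\mu$ satisfy $\mathrm{TI}(1)$. Let $\nu=e^v\mu$ be a probability measure with finite second moment, where $v\in C^1$ and $\mathcal I=\mathcal I(\nu\|\mu)<\infty$. If $F,u:\mathbb R^d\to\mathbb R^m$ are Lipschitz and $u$ is centred, then*
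$$\mathbb E_\nu\langle F,u\rangle\le\operatorname{Lip}(u)\Big(\|F\|_{L^2(\nu)}\sqrt{\mathcal I}+m\operatorname{Lip}(F)\Big).\tag{3}$$
*In particular,*
$$\mathbb E_\nu|u|^2\le\operatorname{Lip}(u)^2(\mathcal I+2m).\tag{4}$$

*Proof.* Assume $\operatorname{Lip}(u)=1$, and put $K=\operatorname{Lip}(F)$ and $A=\|F\|_{L^2(\nu)}$. Let $X\sim\nu$ and $Y=F(X)+s\xi$, where $s>0$ and $\xi$ is an independent standard Gaussian vector in $\mathbb R^m$.

The law $\nu_y$ of $X$ given $Y=y$ has $\mu$-density proportional to $\exp(v-|y-F|^2/2s^2)$. At $(X,Y)$, the gradient of its logarithm is $\nabla v(X)+s^{-1}DF(X)^\top\xi$. Therefore
$$\mathbb E\,\mathcal I(\nu_Y\|\mu)=\mathcal I+s^{-2}\,\mathbb E\|DF(X)\|_{\rm HS}^2\le\mathcal I+mK^2/s^2 .$$
By (1), $|\mathbb E[u(X)\mid Y]|^2\le\mathcal I(\nu_Y\|\mu)$. Since $\xi$ is independent of $X$ and has mean zero,
$$\mathbb E\langle F(X),u(X)\rangle=\mathbb E\big\langle Y,\mathbb E[u(X)\mid Y]\big\rangle\le(A^2+ms^2)^{1/2}(\mathcal I+mK^2/s^2)^{1/2}.$$
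The infimum over $s$ is $A\sqrt{\mathcal I}+mK$, which proves (3). With $F=u$ we get $A^2\le A\sqrt{\mathcal I}+m\le\frac12A^2+\frac12\mathcal I+m$, which is (4). ∎

Taking $m=1$ and $F=1$ in (3) gives back the transportation-information inequality for $\nu$.

We next need a version for two blocks. For a function $w(x,y)$, write
$$\Delta w=w(x,y)+w(x',y')-w(x,y')-w(x',y).$$
We call $w$ *$K$-cross-Lipschitz* if $|\Delta w|\le K|x-x'||y-y'|$. Given $\mu_1$ and $\mu_2$, we call $w$ *doubly centred* if it is centred in each variable for every value of the other. If $w$ has both properties, integrating $\Delta w$ over $(x',y')\sim\mu_1\otimes\mu_2$ gives
$$|w(x,y)|\le KD_1(x)D_2(y),\qquad D_i(x):=\int|x-x'|\,\mu_i(dx').\tag{5}$$

**Lemma 2.** *Let $\mu_1,\mu_2$ satisfy $\mathrm{TI}(1)$ on $\mathbb R^d$. Let $\nu=e^v\mu_1\otimes\mu_2$ be a probability measure with finite second moment, where $v\in C^1$ is $K$-cross-Lipschitz and $\mathcal I_i=\mathbb E_\nu|\nabla_iv|^2<\infty$ for $i=1,2$. Let $w$ be doubly centred and 1-cross-Lipschitz.*

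*(a) For every $\varepsilon>0$,*
$$\mathbb E_\nu w\le(1+\varepsilon)\sqrt{\mathcal I_1\mathcal I_2}+K(12d+24d^2/\varepsilon).$$

*(b) If $d=1$, both $\mu_i$ satisfy $\mathrm S(1)$, and $\partial_1\partial_2v$ exists and is continuous, then*
$$\mathbb E_\nu w\le\sqrt{\mathcal I_1\mathcal I_2}+K.$$

*Proof.* (a) By symmetry, assume $\mathcal I_1\le\mathcal I_2$. Let $(X,Y)\sim\nu$. If $\mathcal I_2=0$, then the law of $Y$ given $X$ is $\mu_2$, and $\mathbb E_\nu w=0$. Otherwise set
$$Z=Y+s\xi,\qquad s^2=\frac{5d}{\varepsilon\mathcal I_2},$$
where $\xi$ is independent of $(X,Y)$ and has density $q(t)=\prod_{l=1}^d\frac{15}{16}(1-t_l^2)_+^2$. The function $\sqrt q$ is Lipschitz, and direct integration gives
$$\mathbb E\nabla\log q(\xi)=0,\qquad\mathbb E|\nabla\log q(\xi)|^2=10d,\qquad\mathbb E|\xi|^2=d/7 .$$
Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$. Then
$$\mathbb E_\nu w=\mathbb E\,w(X,Y')+\tfrac12\mathbb E\,\Delta w,\tag{6}$$
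and all terms are integrable by (5).

*The first term.* Let $\nu_1^Z$ and $\nu_2^Z$ be the laws of $X$ and $Y$ given $Z$. The function $x\mapsto\int w(x,\cdot)\,d\nu_2^Z$ is centred and $\mathbb W_1(\nu_2^Z,\mu_2)$-Lipschitz. Hence
$$\mathbb E\,w(X,Y')\le\mathbb E\big[\mathbb W_1(\nu_1^Z,\mu_1)\,\mathbb W_1(\nu_2^Z,\mu_2)\big].$$
Put $h(y)^2=\mathcal I(\nu(\cdot\mid Y=y)\|\mu_1)$, so that $\mathbb Eh(Y)^2=\mathcal I_1$. The law of $X$ given $(Y,Z)$ is $\nu(\cdot\mid Y)$. Convexity of $\mathbb W_1(\cdot,\mu_1)$ and $\mathrm{TI}(1)$ then give $\mathbb E\,\mathbb W_1^2(\nu_1^Z,\mu_1)\le\mathcal I_1$.

The law of $Y$ given $(X,Z)$ has $\mu_2$-density proportional to $e^{v(X,y)}q((Z-y)/s)$. The same argument gives
$$\mathbb E\,\mathbb W_1^2(\nu_2^Z,\mu_2)\le\mathbb E\big|\nabla_2v(X,Y)-s^{-1}\nabla\log q(\xi)\big|^2=\mathcal I_2+\frac{10d}{s^2}=(1+2\varepsilon)\mathcal I_2 .$$
By Cauchy–Schwarz, the first term of (6) is at most $(1+\varepsilon)\sqrt{\mathcal I_1\mathcal I_2}$.

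*The second term.* Condition on $(Y,Y',Z)$. Then $X$ and $X'$ are independent, with laws $\nu(\cdot\mid Y)$ and $\nu(\cdot\mid Y')$. Their joint density with respect to $\mu_1\otimes\mu_1$ is $e^{\Delta v/2}$ times a symmetric function of $(x,x')$. Both $\Delta w$ and $\Delta v$ change sign when $x$ and $x'$ are exchanged, so
$$\mathbb E\,\Delta w=\mathbb E[\Delta w\tanh(\Delta v/2)]\le\tfrac12\mathbb E|\Delta w\,\Delta v| .$$

Let $r=|Y-Y'|$. We have $\Delta w=u(X)-u(X')$, where $u=w(\cdot,Y)-w(\cdot,Y')$ is centred and $r$-Lipschitz. By (4) with $m=1$,
$$\mathbb E[(\Delta w)^2\mid Y,Y',Z]\le2r^2\big(4+h(Y)^2+h(Y')^2\big).$$
After centring $v(\cdot,Y)-v(\cdot,Y')$, the same bound holds for $\Delta v$ with an additional factor $K^2$. Both $Y$ and $Y'$ lie in $Z+[-s,s]^d$, so $r^2\le4ds^2$. By Cauchy–Schwarz and symmetry,
$$\tfrac12\mathbb E\,\Delta w\le K\,\mathbb E\big[r^2(2+h(Y)^2)\big]\le K\big(2\mathbb Er^2+4ds^2\mathcal I_1\big)\le K\big(2\mathbb Er^2+20d^2/\varepsilon\big).$$
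The last step uses $\mathcal I_1\le\mathcal I_2$.

It remains to bound $\mathbb Er^2=2\mathbb E|Y-\mathbb E[Y\mid Z]|^2$. Let $m_2$ be the mean of $\mu_2$. Applying (4) conditionally on $X$ gives $\mathbb E|Y-m_2|^2\le\mathcal I_2+2d$. Also $\mathbb E|Y-Z|^2=ds^2/7$. Hence
$$2\mathbb Er^2\le4\min\Big\{\mathcal I_2+2d,\ \frac{5d^2}{7\varepsilon\mathcal I_2}\Big\}\le12d+\frac{4d^2}{\varepsilon},$$
as one sees by treating the cases $\mathcal I_2\le d$ and $\mathcal I_2>d$ separately. This proves (a).

(b) Let $\psi=e^v$, and now let $(X,Y)$ and $(X',Y')$ be independent with law $\mu_1\otimes\mu_2$. Double centring and the antisymmetry of $\Delta w$ give
$$\mathbb E_\nu w=\mathbb E[\Delta w\,\psi(X,Y)]=\tfrac14\mathbb E[\Delta w\,\Delta\psi].$$
Bound $|\Delta w|$ by $|X-X'||Y-Y'|$. Bound $|\Delta\psi|$ by the integral of $|\partial_1\partial_2\psi|$ over the rectangle spanned by the two points. By (2) and $\mathrm S(1)$,
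$$\mathbb E_\nu w\le\iint|\partial_1\partial_2\psi|\,H_1(x)H_2(y)\,dx\,dy\le\mathbb E_\nu|\partial_1\partial_2v+\partial_1v\,\partial_2v|\le K+\sqrt{\mathcal I_1\mathcal I_2}.\qquad∎$$

### 2.2 Accuracy of the multi-block approximation

The fixed-point equation removes all single-block terms from $\log(d\pi/d\mu_\star)$. To make this precise, let $U_i(x_i)=\mathbb E_{\mu_\star}U(x_i,X_{-i})$, which is $C^1$ by dominated convergence, and set
$$g=-U+\sum_iU_i-(M-1)\mathbb E_{\mu_\star}U .$$
Since $\mu_\star^i\propto e^{-V_i-U_i}$, we have
$$\pi\propto e^g\mu_\star,\qquad\mathbb E_{\mu_\star}g(x_i,X_{-i})=0\quad\text{for all }i\text{ and }x_i.\tag{7}$$
Define $\Lambda(t)=\log\mathbb E_{\mu_\star}e^{tg}$ and $\pi_t=e^{tg-\Lambda(t)}\mu_\star$.

**Lemma 3.** *There are decompositions*
$$\nabla_ig=\sum_{j\ne i}u_{ij},\qquad g=\sum_{j<i}g_{ij}$$
*with the following properties, the remaining variables being fixed.*

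- *The function $u_{ij}$ is centred and $L_{ij}$-Lipschitz in $x_j$. If $f$ is pairwise, it depends only on $(x_i,x_j)$.*
- *The function $g_{ij}$ is doubly centred and $L_{ij}$-cross-Lipschitz in $(x_i,x_j)$.*

*For $0\le t<1/\rho$, the function $\Lambda$ is finite and differentiable at $t$, and $|X|$, $g$ and $|\nabla g|$ have moments of all orders under $\pi_t$.*

*Proof.* Let $P_k$ denote integration of $x_k$ against $\mu_\star^k$, and put $\Pi_{ij}=\prod_{k>j,\,k\ne i}P_k$. Define
$$u_{ij}=(1-P_j)\Pi_{ij}\nabla_ig,\qquad g_{ij}=(1-P_i)(1-P_j)\Pi_{ij}g .$$
By (7), $\prod_{k\ne i}P_k$ annihilates both $g$ and $\nabla_ig$. The sums over $j$ therefore telescope to $\nabla_ig$ and to $(1-P_i)\prod_{k>i}P_kg$ respectively. The latter expression telescopes over $i$ to $g$. The Lipschitz bounds follow from (A1), because they survive centring and averaging over other variables. In the pairwise case, $1-P_j$ annihilates every term of $\nabla_ig$ that does not involve $x_j$.

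By (5), $|g(x)|\le\frac\rho2\sum_iD_i(x_i)^2$. Likewise $|\nabla_ig(x)|\le\sum_jL_{ij}D_j(x_j)$, and $|x_i|\le D_i(x_i)+D_i(0)$. It thus suffices to show that $e^{\theta D_i^2/2}$ is $\mu_\star^i$-integrable for every $\theta<1$.

We recall the argument of Guillin et al. (2009). For bounded 1-Lipschitz $u$ and $s\ge0$, the probability measure proportional to $e^{su}\mu_\star^i$ has Fisher information at most $s^2$. By (1), $\frac d{ds}\log\mathbb Ee^{su}\le\mathbb Eu+s$. Take $u=\min(D_i,n)$, integrate in $s$, and let $n\to\infty$. Chernoff's bound gives $\mu_\star^i(D_i\ge\mathbb ED_i+r)\le e^{-r^2/2}$, as required. ∎

**Theorem 4** (Fisher information). *Under (A1)–(A3),*
$$\mathcal I_\lambda(\pi\|\mu_\star)\le\frac{T}{1-\rho}.$$

*Proof.* Fix $0\le t<1/\rho$, and let $b_i=\|\nabla_ig\|_{L^2(\pi_t)}$. For $j\ne i$, apply Lemma 1 to the law of $X_j$ given $X_{-j}$ under $\pi_t$, with $F=\nabla_ig$ and $u=u_{ij}$. Both functions are $R_{ij}$-Lipschitz in $x_j$. The Fisher information of this conditional law has mean $t^2b_j^2$. By Cauchy–Schwarz,
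$$\mathbb E_{\pi_t}\langle\nabla_ig,u_{ij}\rangle\le R_{ij}(t\,b_ib_j+dR_{ij}).$$
Summing over $j$ gives
$$b_i^2\le t\,b_i(Rb)_i+d\delta_i .\tag{8}$$
Summing over $i$ gives $|b|^2\le t\rho|b|^2+T$. Since $|b|$ is finite by Lemma 3,
$$|b|^2\le\frac{T}{1-t\rho}.\tag{9}$$
At $t=1$, the left side is $\mathcal I_\lambda(\pi\|\mu_\star)$. ∎

A transportation-information inequality does not bound relative entropy by Fisher information, so Theorem 4 does not directly control the variational objective. Lemma 2 supplies the missing step.

**Theorem 5** (Relative entropy and importance weights). *Assume (A1)–(A3). Set $\eta=0$ if $d=1$ and every $\mu_\star^i$ satisfies $\mathrm S(\lambda_i)$, and set $\eta=\sqrt d$ otherwise. Then*
$$\mathrm{KL}(\mu_\star\|\pi)\le T\big(\Phi(\rho)+15\eta\big),$$
$$\mathrm{KL}(\mu_\star\|\pi)+\mathrm{KL}(\pi\|\mu_\star)\le T\Big(\frac1{2(1-\rho)}+\frac{11\eta}{\sqrt{1-\rho}}\Big).$$
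*Moreover, for $0<\alpha<1/\rho$,*
$$\log\int\Big(\frac{d\pi}{d\mu_\star}\Big)^\alpha d\mu_\star\le\alpha^2T\big(\Phi(\alpha\rho)+15\eta\big).$$

*Proof.* Keep the notation of the preceding proof. Under $\pi_t$, condition on all blocks other than $i$ and $j$. The conditional log-density is $tR_{ij}$-cross-Lipschitz, and its two Fisher informations have means $t^2b_i^2$ and $t^2b_j^2$. Lemma 2(a) and Cauchy–Schwarz give
$$\mathbb E_{\pi_t}g_{ij}\le R_{ij}\Big((1+\varepsilon)t^2b_ib_j+tR_{ij}(12d+24d^2/\varepsilon)\Big).$$
Sum over $j<i$, and use $b^\top Rb\le\rho|b|^2$ together with (9):
$$\Lambda'(t)=\mathbb E_{\pi_t}g\le Tt\Big(\frac{(1+\varepsilon)t\rho}{2(1-t\rho)}+6+\frac{12d}\varepsilon\Big).$$
Take $\varepsilon=\sqrt{24d(1-t\rho)}$. The two terms containing $\varepsilon$ then sum to at most $5\sqrt{d/(1-t\rho)}$. Hence, with $\eta=\sqrt d$,
$$\Lambda'(t)\le Tt\Big(\frac1{2(1-t\rho)}+\frac{11\eta}{\sqrt{1-t\rho}}\Big).\tag{10}$$
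Under the Stein kernel bound we use Lemma 2(b) instead. It gives
$$\Lambda'(t)\le Tt\Big(\frac{t\rho}{2(1-t\rho)}+\frac12\Big),$$
which is (10) with $\eta=0$.

Since $\Lambda(0)=0$ and $\int_0^1s(1-s)^{-1/2}ds=4/3$, integrating (10) yields
$$\Lambda(\alpha)\le\alpha^2T\big(\Phi(\alpha\rho)+15\eta\big).$$
By (7), the left sides of the three claims equal $\Lambda(1)$, $\Lambda'(1)$ and $\Lambda(\alpha)-\alpha\Lambda(1)$ respectively. As $\Lambda(1)\ge0$, all three follow. ∎

**Remark 1** (Importance sampling). The Pareto shape parameter of the weights $d\pi/d\mu_\star$ is a common diagnostic for variational approximations (Yao et al., 2018). Theorem 5 bounds this parameter by $\rho$, the rate certified for parallel CAVI. In particular, the weights have finite variance when $\rho<1/2$.

### 2.3 Accuracy of the marginals

The quantity $T$ usually grows with $M$. The next bounds are local, and they remain informative when $T$ is large. Write $\sigma_j=\sqrt{d/\lambda_j}$ and
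$$s_j(S)=\Big(\sum_{l\in S}R_{jl}R_{lj}\Big)^{1/2},\qquad\Psi_k=\frac{k(k-1)}{M(M-1)}\sum_i\delta_i+\frac kM\sum_i\delta_i^2 .$$

**Theorem 6.** *Under (A1)–(A3), for every $i$,*
$$\mathbb W_1(\pi^i,\mu_\star^i)\le\sum_jG_{ij}\sigma_j\sqrt{\delta_j}.$$
*If $f$ is pairwise, then*
$$\mathbb W_1(\pi^i,\mu_\star^i)\le\sum_jG_{ij}\sigma_j(G_{jj}-1)\le\frac1{1-\rho}\sum_jG_{ij}\sigma_j\delta_j .$$
*In that case we also have, for every set $S$ and every $1\le k\le M$,*
$$\mathcal I_\lambda(\pi^S\|\mu_\star^S)\le\sum_{i\in S}\lambda_i\Big(\sum_jG_{ij}\sigma_j\big(s_j(S\setminus\{i\})+G_{jj}-1\big)\Big)^2,\tag{11}$$
$$\binom Mk^{-1}\sum_{|S|=k}\mathcal I_\lambda(\pi^S\|\mu_\star^S)\le\frac{2d\,\Psi_k}{(1-\rho)^4}.\tag{12}$$

*Proof.* All expectations and norms are under $\pi$. We use twice that $x^2\le\beta x+c$ implies $x\le\beta+\sqrt c$ for $\beta,c\ge0$.

By (8) at $t=1$, we have $b_i\le(Rb)_i+\sqrt{d\delta_i}$. Since $G$ has non-negative entries, $b_i\le\sum_jG_{ij}\sqrt{d\delta_j}$. Convexity of $\mathbb W_1$ and (A2) give $\mathbb W_1(\pi^i,\mu_\star^i)\le b_i$, which proves the first claim.

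Now let $f$ be pairwise. The bounds in the proof of Lemma 3 justify differentiating under the integral sign, so for $i\in S$,
$$\nabla_i\log\frac{d\pi^S}{d\mu_\star^S}(X_S)=\mathbb E[\nabla_ig\mid X_S]=A+\sum_{j\notin S}\mathbb E[u_{ij}\mid X_S],\qquad A:=\sum_{j\in S\setminus\{i\}}u_{ij}.$$
Denote the $L^2$ norm of this expression by $a(i,S)$, and note that $a(i,S)\le b_i$. The square $a(i,S)^2$ is the mean Fisher information, relative to $\mu_\star^i$, of the law of $X_i$ given $X_{S\setminus\{i\}}$.

For $j\notin S$, inequality (1) gives
$$\|\mathbb E[u_{ij}\mid X_S]\|_2\le R_{ij}\,a(j,S\cup\{j\}).$$
For $j\in S\setminus\{i\}$, the function $A$ depends only on $X_S$ and is $R_{ij}$-Lipschitz in $x_j$. Apply Lemma 1 to the law of $X_j$ given $X_{S\setminus\{j\}}$, and sum over $j$:
$$\|A\|_2^2=\sum_{j\in S\setminus\{i\}}\mathbb E\langle A,u_{ij}\rangle\le\|A\|_2\sum_{j\in S}R_{ij}a(j,S)+d\,s_i(S)^2 .$$
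The two estimates combine into
$$a(i,S)\le\sqrt d\,s_i(S)+\sum_jR_{ij}\,a(j,S\cup\{j\}).$$

Iterate this inequality. After $N$ steps the remainder is at most $(R^Nb)_i$, which tends to zero. With $i_0=i$, we obtain
$$a(i,S)\le\sqrt d\sum_{n\ge0}\ \sum_{i_1,\dots,i_n}R_{i_0i_1}\cdots R_{i_{n-1}i_n}\,s_{i_n}\big(S\cup\{i_1,\dots,i_n\}\big).$$
The last factor is at most $s_{i_n}(S\setminus\{i\})+\sum_{m=0}^nR_{i_ni_m}$. In the second part, split each walk at $j=i_m$ into a walk from $i$ to $j$ and a closed walk at $j$. That part sums to
$$\sum_j\sum_{m\ge0}(R^m)_{ij}\sum_{l\ge1}(R^l)_{jj}=\sum_jG_{ij}(G_{jj}-1).$$
Therefore
$$a(i,S)\le\sqrt d\sum_jG_{ij}\big(s_j(S\setminus\{i\})+G_{jj}-1\big),$$
which gives (11). Taking $S=\{i\}$ and applying (A2) gives the pairwise bound on $\mathbb W_1$. The inequality $G_{jj}-1\le\delta_j/(1-\rho)$ holds because $R_{jj}=0$ and $G-I_M-R=R^2G\preceq R^2/(1-\rho)$ as quadratic forms.

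Finally, let $S$ be uniform among the sets of size $k$. Then $\mathbb P(i\in S)=k/M$, and
$$\mathbb E\big[s_j(S\setminus\{i\})^2\,\big|\,i\in S\big]\le\frac{k-1}{M-1}\delta_j.$$
By (11) and Minkowski's inequality, the left side of (12) is at most
$$2d\,\frac kM\Big(\frac{k-1}{M-1}\big|G\sqrt\delta\big|^2+\frac{|G\delta|^2}{(1-\rho)^2}\Big),$$
where $\sqrt\delta$ is taken entrywise. Since $\|G\|_{\rm op}\le1/(1-\rho)$, this proves (12). ∎

For a pairwise model on an $n$-regular graph with couplings of order $1/n$, every marginal is thus accurate to order $1/n$, whatever the size of the graph. On the complete graph, (12) recovers the rate $k^2/M^2$ of Lacker (2022).

### 2.4 On the assumptions and the sharpness of the bounds

**Remark 2** (The conditionals are not controlled). Let $\varphi(x)=\sqrt{1+x^2}-c$, with $c$ chosen to centre $\varphi$ under $\mathcal N(0,1)$. Take any non-zero $L$ with spectral radius below one, and set
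$$f(x)=\tfrac12|x|^2-\sum_{j<i}L_{ij}\varphi(x_i)\varphi(x_j).$$
The standard Gaussian is a fixed point, so all our results apply with $\lambda_i=1$ and $\eta=0$. The conditional density of $X_i$ is proportional to $\exp(-x^2/2+a\varphi(x))$, where $a=\sum_jL_{ij}\varphi(x_j)$. For large $a$ it has two equal modes near $\pm a$. Hence $\pi$ is not log-concave, and its conditionals satisfy no uniform Poincaré or transportation-information inequality. In particular, the criterion of Otto and Reznikoff (2007) for a logarithmic Sobolev inequality does not apply.

For given $(\lambda_i)$ and $L$ with $0<\rho<1$, let $\gamma$ be the centred Gaussian target with precision $(\operatorname{diag}(\lambda)-L)\otimes I_d$. It satisfies (A1)–(A3) with $\mu_\star^i=\mathcal N(0,\lambda_i^{-1}I_d)$, and $\mathrm S(\lambda_i)$ holds when $d=1$.

**Proposition 7.**

*(a) For every such $\gamma$, we have $d\gamma/d\mu_\star\notin L^{1/\rho}(\mu_\star)$, and the left side of (12) is at least $d(1-\rho)\Psi_k$.*

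*(b) Fix $\rho\in(0,1)$, and take $\lambda_i=1$ and $L_{ij}=\rho/(M-1)$ for $i\ne j$. As $M\to\infty$,*
$$\frac{\mathcal I_\lambda(\gamma\|\mu_\star)}T\to\frac1{1-\rho},\qquad\frac{\mathrm{KL}(\mu_\star\|\gamma)}T\to\Phi(\rho),\qquad\frac{\mathrm{KL}(\mu_\star\|\gamma)+\mathrm{KL}(\gamma\|\mu_\star)}T\to\frac1{2(1-\rho)}.$$

*(c) There are $\theta\in(0,1)$ and non-pairwise targets with $d=1$, $\lambda_i=1$ and $L_{ij}=\theta/M$ such that $\liminf_{M\to\infty}\sqrt M\,\mathbb W_1(\pi^1,\mu_\star^1)>0$.*

*Proof.* Let $\ell_1,\dots,\ell_M$ be the eigenvalues of $R$. They sum to zero, and the largest is $\rho$. Gaussian integration gives
$$\Lambda(t)=-\frac d2\sum_m\log(1-t\ell_m)=d\,t^2\sum_m\ell_m^2\Phi(t\ell_m)\qquad(0\le t<1/\rho),$$
and $\Lambda(1/\rho)=\infty$. With $G_S$ the principal submatrix of $G$ on $S$, it also gives
$$\mathcal I_\lambda(\gamma^S\|\mu_\star^S)=d\operatorname{tr}\big((G_S-I)^2G_S^{-1}\big)\ge d(1-\rho)\|G_S-I\|_{\rm HS}^2 .$$
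Since $G_{ij}\ge R_{ij}$ and $G_{ii}-1\ge\delta_i$, averaging over $S$ proves (a).

In (b), the eigenvalues are $\rho$, once, and $-\rho/(M-1)$, with multiplicity $M-1$. The three numerators equal
$$d\sum_m\frac{\ell_m^2}{1-\ell_m},\qquad d\sum_m\ell_m^2\Phi(\ell_m),\qquad\frac d2\sum_m\frac{\ell_m^2}{1-\ell_m},$$
and $T=d\sum_m\ell_m^2$. In each sum only the eigenvalue $\rho$ contributes in the limit.

For (c), let $f=\frac12|x|^2-\theta g_M$, where
$$g_M=\sin Z_M-e^{-(M-1)/(2M)}Z_M',\qquad Z_M=\sum_i\frac{x_i}{\sqrt M},\qquad Z_M'=\sum_i\sin\frac{x_i}{\sqrt M}.$$
Under the standard Gaussian, $\mathbb E[g_M\mid X_i]=0$, so this measure is a fixed point. Under the same measure, $(Z_M,Z_M')$ converges in law to $(Z,Z)$ with $Z\sim\mathcal N(0,1)$. Both coordinates are centred and 1-Lipschitz, so their exponential moments are bounded uniformly in $M$. Hence
$$\sqrt M\,\mathbb E_\pi X_1=\mathbb E_\pi Z_M\longrightarrow\frac{\mathbb E\big[Ze^{\theta(\sin Z-Z/\sqrt e)}\big]}{\mathbb E\big[e^{\theta(\sin Z-Z/\sqrt e)}\big]}.$$
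The numerator is an entire function of $\theta$. It tends to $-\infty$ as $\theta\to\infty$, because $\{Z>0\}$ contributes at most $e^\theta$, while the negative contribution grows faster than any exponential. It is therefore non-zero for some $\theta\in(0,1)$. Since $\mathbb W_1(\pi^1,\mu_\star^1)\ge|\mathbb E_\pi X_1|$, this proves (c). ∎

For each $\rho\in(0,1)$, the supremum of $\mathrm{KL}(\mu_\star\|\pi)/T$ under (A1)–(A3) therefore lies between $\Phi(\rho)$ and $\Phi(\rho)+15\sqrt d$. Under the Stein kernel bound it equals $\Phi(\rho)$. Part (c) shows that the first bound of Theorem 6 has the right order in general, so the second-order bound does need the pairwise structure.

## 3 Applications to statistical physics and Bayesian models

### 3.1 The Ginzburg–Landau model in an external field

On an $n$-regular graph with $M$ vertices, let
$$f(x)=\sum_i\Big(\frac a4x_i^4-\frac r2x_i^2-hx_i\Big)+\frac{\beta}{2n}\sum_{\{i,j\}\text{ edge}}(x_i-x_j)^2,\qquad a,r,\beta>0 .$$
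Suitable values of the neighbouring spins cancel $h$ in any single conditional. Criteria that are uniform over conditionals therefore gain nothing from a strong field. The fixed point does gain, and this allows any coupling strength $\beta$.

**Proposition 8.** *There are $c,h_0>0$, depending only on $(a,r,\beta)$, with the following property. For $h\ge h_0$, put $\lambda=ch^{2/3}$ and $\rho=\beta/\lambda$. Then $\rho<1$, and CAVI has a fixed point satisfying*
$$\frac1M\mathrm{KL}(\mu_\star\|\pi)\le\frac{\rho^2\Phi(\rho)}n,\qquad\max_i\mathbb W_1(\pi^i,\mu_\star^i)\le\frac{\rho^2}{n\sqrt\lambda\,(1-\rho)^2}.$$

*Proof.* Let $Q(x)=\frac a4x^4+\frac{\beta-r}2x^2-Bx$, and let $p_B\propto e^{-Q}$ have mean $m(B)$. The product of $M$ copies of $p_B$ is a fixed point when $B=h+\beta m(B)$.

Let $z$ be the largest root of $Q'$, so that $z\sim(B/a)^{1/3}$ as $B\to\infty$. We have
$$Q'(x)=(x-z)\big(a(x^2+xz+z^2)+\beta-r\big).$$
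The second factor is at least $\kappa:=\frac34az^2+\beta-r$, which is positive for large $B$. The identity $\mathbb E[(X-z)Q'(X)]=1$ then gives $|m(B)-z|\le\kappa^{-1/2}$. So for large $B$, the continuous function $m(B)$ is positive and $O(B^{1/3})$. For large $h$, the fixed-point equation therefore has a solution $B\ge h$.

For $z\le x\le y$, we have $y-z\le Q'(y)/\kappa$ and $p_B(y)\le p_B(x)e^{-\kappa(y-x)^2/2}$. Hence
$$H(x)\le\frac{p_B(x)}\kappa+\kappa^{-1/2}p_B(x)\int_0^\infty e^{-\kappa s^2/2}ds\le\frac{3p_B(x)}\kappa .$$
The case $x<z$ is symmetric, using $H(x)=\int_{-\infty}^x(m(B)-y)p_B(y)\,dy$. Thus $\mathrm S(\kappa/3)$ holds, and $\kappa/3\ge ch^{2/3}>\beta$ for suitable $c$ and $h_0$.

Finally, $R_{ij}=\rho/n$ on edges, $\delta_i=\rho^2/n$, and the rows of $G$ sum to $1/(1-\rho)$. Theorems 5 and 6 give the two bounds. ∎

### 3.2 Latent Gaussian models

Consider a Gaussian prior on $\mathbb R^M$ with precision $Q$. Suppose that each coordinate is observed through a positive log-concave likelihood, such as a Poisson, logistic or probit one. Each marginal of the mean-field optimum is then $Q_{ii}$-strongly log-concave, and so satisfies $\mathrm S(Q_{ii})$. Theorems 5 and 6 apply with $R_{ij}=|Q_{ij}|/Q_{ii}$ for $i\ne j$.

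**Proposition 9.** *If $\rho<1$, then for every data set,*
$$\mathrm{KL}(\mu_\star\|\pi)\le\Phi(\rho)\sum_{i\ne j}\frac{Q_{ij}^2}{Q_{ii}Q_{jj}},\qquad|\mathbb E_\pi X_i-\mathbb E_{\mu_\star}X_i|\le\sum_j\frac{G_{ij}(G_{jj}-1)}{\sqrt{Q_{jj}}}.$$

Both bounds can be computed from the prior alone. For a conditional autoregression with $Q_{ii}=1$ and $Q_{ij}\le0$, the prior supplies strong log-concavity with constant $1-\rho$. The inequality of Lacker, Mukherjee and Yeung (2024) then gives $\operatorname{tr}(R^2)/(2(1-\rho)^2)$. As $\rho\uparrow1$, Proposition 9 replaces this by a bound asymptotic to $\frac12\operatorname{tr}(R^2)\log\frac1{1-\rho}$.

## 4 Discussion

The matrix that certifies global convergence of CAVI also bounds the error of its limit, the tails of the importance weights, and the error of every marginal. In this sense the accuracy-convergence duality holds without log-concavity.

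Two quantitative points remain open. We do not know whether the term $15\sqrt d$ in Theorem 5 can be removed under the transportation-information inequality alone. Also, our global constants are optimal given $\rho$, and the full spectrum of $R$ could give more. The natural candidate for $\mathrm{KL}(\mu_\star\|\pi)$ is the Gaussian value $-\frac d2\log\det(I_M-R)$, which we have not proved.

We have treated Euclidean blocks under global cross-smoothness. A purely local contraction condition cannot give such results, since a locally attracting fixed point may describe a mode that carries little of the mass of $\pi$.
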